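\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{On Convergence of a Stochastically Disturbed Tracking Differentiator: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wu, Zhou, Guo and Deng for a tracking differentiator subject to colored and white noises, and we correct its almost sure part. The hypotheses are theirs: a Lyapunov function with quadratic bounds, and a bounded input with a bounded continuous derivative. One stopped It\^{o} inequality gives global existence and the mean square estimates, with the original constant and range of gains. When the input is free of noise, an ordinary differential inequality gives almost sure convergence as the gain tends to infinity, uniformly on compact subintervals of $(0,\infty)$. Along integer gains we also obtain a tail bound that is uniform in $t\geq T>0$. Uniform convergence of the sample paths on all of $[T,\infty)$, which is the literal form of the original almost sure claim, is shown to be false.
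\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{erivative} feedback requires the rate of change of a measured signal, and a difference quotient of noisy data is a poor estimate of it. The tracking differentiator (TD) of Han and Wang \cite{HW}, now a component of active disturbance rejection control \cite{Han}, instead lets a fast stable system follow the signal and reads the derivatives from its state. Convergence for large gain was proved for a linear TD in \cite{GHX} and for nonlinear ones in \cite{GZ1,GZ2}; see also \cite[Chapter 2]{GZ3}. Wu, Zhou, Guo and Deng \cite{WZGD} added colored noise to the input, and colored and white noises to the TD itself. Their main result is \cite[Theorem III.1]{WZGD}, and theirs is the only earlier proof of it known to us. All comparisons below refer to the arXiv version.

That proof first rescales time and the Brownian motions. It then establishes a maximal moment estimate, using the Burkholder--Davis--Gundy inequality twice and Gronwall's inequality once. A second Lyapunov computation gives the mean square error, and the Borel--Cantelli lemma is invoked for the almost sure statement. The last two steps reappear for extended state observers in \cite{WDZZ}.

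This paper makes two contributions. First, we obtain existence and the mean square bounds together, from one Lyapunov computation in the original time variable followed by Fatou's lemma. The time change and the maximal estimate are not needed. Second, for a noise-free input, we prove almost sure convergence by an elementary argument on each sample path. Here the original statement needs a correction. The paths converge uniformly on every interval $[T,S]$ with $0<T<S<\infty$, but in general not on $[T,\infty)$.

The tools are classical. Stopping an exponentially weighted Lyapunov function is the device behind Khasminskii's nonexplosion test \cite[Chapter 3]{Kh}. Moment bounds of the resulting type are familiar from noise-to-state stability \cite[Theorem 4.1]{DKW}, \cite{MC}. Subtracting an additive noise is the simplest case of the Doss--Sussmann reduction to an ordinary differential equation (see \cite{Su}), to which we apply the usual Lyapunov estimate for nonvanishing perturbations \cite[Chapter 9]{Kl}. A trajectory-wise study of stability under noise can also be found in \cite{Sul}. We prove directly all the estimates that we need.

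Section \ref{S2} describes the model. Section \ref{S3} states the results, which are proved in the Appendices. Section \ref{S4} contains the counterexample, and Section \ref{S5} concludes.

\section{Problem formulation and preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm and $\ee_1,\dots,\ee_n$ for the standard basis of $\R^n$. Let $(B_1,B_2,B_3)$ be a standard three-dimensional Brownian motion on a complete filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\geq0},P)$. The colored noises $w_1,w_2$ solve
\begin{equation}\label{ou}
dw_i=-\alpha_iw_i\,dt+\alpha_i\sqrt{2\beta_i}\,dB_i,
\end{equation}
where $\alpha_i>0$, $\beta_i\geq0$, and $w_i(0)$ is $\mathcal F_0$-measurable and square integrable. By the It\^{o} isometry,
\begin{align}
\E|w_i(t)|^2&=e^{-2\alpha_it}\E|w_i(0)|^2+\alpha_i\beta_i(1-e^{-2\alpha_it})\notag\\
&\leq\gamma_i:=\E|w_i(0)|^2+\alpha_i\beta_i.\label{gamma}
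\end{align}
Given a deterministic signal $v$ and real constants $\sigma_1,\sigma_2,\sigma_3$, put
\[
v^*=v+\sigma_1w_1,\qquad N(t)=\sigma_2\int_0^tw_2(s)\,ds+\sigma_3B_3(t).
\]
The TD of \cite{WZGD}, with order $n\geq2$, gain $r>0$ and a fixed initial value $x(0)\in\R^n$, is
\begin{equation}\label{TD}
\left\{\begin{aligned}
dx_i&=x_{i+1}\,dt,\qquad 1\leq i\leq n-1,\\
dx_n&=r^nf\Big(x_1-v^*,\frac{x_2}{r},\dots,\frac{x_n}{r^{n-1}}\Big)dt+dN.
\end{aligned}\right.
\end{equation}
The dependence of $x$ on $r$ is left implicit. Let $F(z)=(z_2,\dots,z_n,f(z))$.

\smallskip
{\bf Assumption (A1).} The function $f:\R^n\to\R$ is locally Lipschitz with $f(0)=0$. There are $V\in C^2(\R^n)$ and positive constants $\lambda_1,\lambda_2,\lambda_3,c_1,c_2$ such that, for $z\in\R^n$ and $j\in\{1,n\}$,
\begin{gather*}
\lambda_1\|z\|^2\leq V(z)\leq\lambda_2\|z\|^2,\\
\nabla V(z)\cdot F(z)\leq-\lambda_3\|z\|^2,\\
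|\partial_jV(z)|\leq c_1\|z\|,\qquad|\partial_j^2V(z)|\leq c_2.
\end{gather*}

{\bf Assumption (A2).} The signal $v$ belongs to $C^1[0,\infty)$, and $|v|+|\dot v|\leq M$ for a constant $M>0$.
\smallskip

These are the hypotheses of \cite[Theorem III.1]{WZGD}, with the auxiliary function $W$ used there replaced by its lower bound $\lambda_3\|z\|^2$. They imply
\begin{equation}\label{decay}
\nabla V\cdot F\leq-\kappa V,\qquad\kappa:=\lambda_3/\lambda_2.
\end{equation}

We scale the state as in \cite{WZGD}, but we do not scale time. With $y_1=x_1-v^*$ and $y_i=r^{1-i}x_i$ for $2\leq i\leq n$, system \eqref{TD} reads
\begin{equation}\label{err}
dy=rF(y)\,dt-\ee_1\,dv^*+r^{1-n}\ee_n\,dN.
\end{equation}
For all $r\geq1$ we have
\begin{equation}\label{rho}
V(y(0))\leq\rho:=\lambda_2\|x(0)-v^*(0)\ee_1\|^2,
\end{equation}
and $\E\rho<\infty$.

An almost sure limit over real $r$ requires the solutions to be defined for all $r$ simultaneously. Discard one null set so that all paths of $B_i$ and $w_i$ are continuous. For each $\omega$ and $r$, system \eqref{TD} is an ordinary differential equation for $x-N\ee_n$, continuous in time and locally Lipschitz in the state. It has a unique maximal solution on an interval $[0,\tau)$, and $\|y(t)\|\to\infty$ as $t\uparrow\tau$ if $\tau<\infty$. By Picard iteration this solution is adapted, so it is the usual maximal strong solution. We always use this version.

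\section{Main results}\label{S3}

Fix $\theta\in(0,1)$, and set $\delta=(1-\theta)\kappa$ and
\begin{align*}
\Gamma_0&=\frac{c_1^2}{2\lambda_1}\big(M^2+\sigma_1^2\alpha_1^2\gamma_1+\sigma_2^2\gamma_2\big),\\
q(r)&=c_2\sigma_1^2\alpha_1^2\beta_1+\tfrac12c_2\sigma_3^2r^{2-2n},\\
H(r)&=\frac{\Gamma_0}{\theta\kappa}\Big(\frac1r+\frac1{2r^{2n-1}}\Big)+q(r).
\end{align*}
All the moment bounds come from the following lemma.

\begin{lemma}\label{L}
Let (A1) and (A2) hold. For each $r>0$, the TD \eqref{TD} has a unique global solution, that is, $\tau=\infty$ almost surely. Moreover, for $t\geq0$,
\begin{equation}\label{key}
\E V(y(t))\leq e^{-\delta rt}\,\E V(y(0))+\frac{H(r)}{\delta r}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

For $T>0$, define
\begin{align*}
R_0&=\Big\{r\geq1:\frac1r+\frac1{2r^{2n-1}}\leq\theta\kappa\Big\},\\
\Gamma&=\frac{\E\rho}{\lambda_1}\sup_{r\in R_0}\big(re^{-\delta rT}\big)+\frac{\Gamma_0+q(1)}{\lambda_1\delta}.
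\end{align*}
These are exactly the range of gains and the constant in \cite[(16) and (46)]{WZGD}. The set $R_0$ contains all large $r$, and $\Gamma$ is finite and independent of $r$.

\begin{theorem}\label{T1}
Let (A1) and (A2) hold, and let $x(0)\in\R^n$ and $T>0$. For each $r>0$ the TD \eqref{TD} has a unique global solution, and the following statements hold.

(i) For every $r\in R_0$ and $\mu>0$,
\[
\sup_{t\geq T}\E|x_1(t)-v(t)|^2\leq\frac{(1+\frac1\mu)\Gamma}{r}+(1+\mu)\sigma_1^2\gamma_1.
\]

(ii) $\displaystyle\limsup_{r\to\infty}\ \sup_{t\geq T}\E|x_1(t)-v(t)|^2\leq\sigma_1^2\gamma_1$.

(iii) Let $\sigma_1=0$. With probability one, for every finite $S>T$ the solution exists on $[0,S]$ for all sufficiently large real $r$, and
\begin{equation}\label{path}
\lim_{r\to\infty}\ \max_{T\leq t\leq S}|x_1(t)-v(t)|=0.
\end{equation}
In addition, there is a constant $C$ such that, for all $\varepsilon>0$ and all integers $m\geq1$,
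\begin{equation}\label{tail}
\sup_{t\geq T}P\Big\{\sup_{r\in\mathbb N,\,r>m}|x_1(t)-v(t)|>\varepsilon\Big\}\leq\frac{C}{m\varepsilon^2}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\begin{remark}\label{R}
Parts (i) and (ii) are those of \cite[Theorem III.1]{WZGD}, unchanged. Part (iii) of that theorem asserts, for $\sigma_1=0$, almost sure convergence ``uniformly in $t\in[T,\infty)$''. If this means \eqref{path} with the supremum over all $t\geq T$, it is false, by Proposition \ref{P} below. The Borel--Cantelli argument in \cite[(50)--(54)]{WZGD} produces a null set that depends on $t$ and on a chosen sequence of gains. By contrast, \eqref{path} gives convergence along all real gains and at all $t\geq T$ outside a single null set. Estimate \eqref{tail} gives, along integer gains, almost sure convergence that is uniform in $t\in[T,\infty)$ in the sense of Chung \cite{Ch}. We do not claim \eqref{tail} for real gains.
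\end{remark}

The result on derivatives, \cite[Theorem III.2]{WZGD}, needs no correction and follows at once. For $\varphi\in C_0^\infty(0,a)$ and $2\leq i\leq n$, write
\begin{align*}
x_i(\varphi)&=\int_0^ax_i\varphi\,dt,\\
v^{(i-1)}(\varphi)&=(-1)^{i-1}\int_0^av\varphi^{(i-1)}\,dt.
\end{align*}

\begin{theorem}\label{T2}
Let (A1) hold, and let $v\in C^1[0,a]$ and $x(0)\in\R^n$. For each $r>0$ the TD \eqref{TD} has a unique solution on $[0,a]$. For $\varphi\in C_0^\infty(0,a)$ and $2\leq i\leq n$,
\[
\limsup_{r\to\infty}\E|x_i(\varphi)-v^{(i-1)}(\varphi)|^2\leq a^2\sigma_1^2\gamma_1\sup|\varphi^{(i-1)}|^2.
\]
If $\sigma_1=0$, then $x_i(\varphi)\to v^{(i-1)}(\varphi)$ almost surely as $r\to\infty$.
\end{theorem}
\begin{proof}
The proof is given in Appendix C.
\end{proof}

\section{A counterexample}\label{S4}

This section justifies Remark \ref{R} and is not used in the convergence proofs. Let $f$ be linear and let the matrix of $F$ be Hurwitz, so that (A1) holds with a quadratic form $V$. An example is $f(z)=-2z_1-4z_2$, which is simulated in \cite{WZGD}.

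\begin{proposition}\label{P}
For such an $f$, let (A2) hold and let $\sigma_3\neq0$. Then, for any $\sigma_1,\sigma_2$ and any $r,T>0$,
\[
\sup_{t\geq T}|x_1(t)-v(t)|=\infty\quad\text{almost surely}.
\]
\end{proposition}
\begin{proof}
The vector $(x,w_1,w_2)$ solves a linear It\^{o} equation with constant coefficients and deterministic forcing. For integers $k\geq0$, variation of constants gives $x_1(k+1)-v(k+1)=\xi_k+\eta_k$. Here $\xi_k$ is $\mathcal F_k$-measurable and
\[
\eta_k=\sum_{j=1}^3\int_k^{k+1}g_j(k+1-s)\,dB_j(s),
\]
with smooth deterministic $g_j$ that do not depend on $k$. The function $g_3$ is the first component of the unforced solution starting from $\sigma_3\ee_n$, so $g_3^{(n-1)}(0)=\sigma_3\neq0$. Thus $\eta_k$ is independent of $\mathcal F_k$ and centered Gaussian, with a positive variance that does not depend on $k$.

Among intervals of a given length, the centered one has the largest mass under such a law. Hence, for $\ell\in\mathbb N$,
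\[
P\{|\xi_k+\eta_k|\leq\ell\mid\mathcal F_k\}\leq p:=P\{|\eta_0|\leq\ell\}<1.
\]
By successive conditioning, the probability that $|x_1-v|\leq\ell$ at the first $m$ integers after $T$ is at most $p^m$. Let $m\to\infty$ and take the union over $\ell$.
\end{proof}

In particular, with probability one the supremum is infinite for all integer gains at once. It cannot tend to zero, even when $\sigma_1=0$ and $v=0$.

\section{Concluding remarks}\label{S5}

Under (A1) and (A2), the convergence theory of the TD \eqref{TD} rests on two uses of \eqref{decay}. With It\^{o}'s formula it gives existence and the mean square bounds on $[T,\infty)$. With the ordinary chain rule it gives, for a noise-free input, pathwise convergence on bounded intervals $[T,S]$. The latter cannot be extended to the whole half-line, because white noise eventually causes arbitrarily large errors in a linear TD of any fixed gain.

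\begin{center}
APPENDIX A: Proof of Lemma \ref{L}
\end{center}

Put $b=M+|\sigma_1\alpha_1w_1|+r^{1-n}|\sigma_2w_2|$. Apply It\^{o}'s formula to \eqref{err}, using \eqref{ou} for $dv^*$. There is no mixed second-order term, since $B_1$ and $B_3$ are independent. By (A1), \eqref{decay} and Young's inequality, the drift of $V(y)$ is at most
\begin{multline*}
-\kappa rV(y)+c_1\|y\|b+q(r)\\
\leq-\delta rV(y)+h,\qquad h:=\frac{c_1^2b^2}{4\theta\kappa\lambda_1r}+q(r).
\end{multline*}
The Cauchy--Schwarz inequality gives
\[
b^2\leq(2+r^{2-2n})(M^2+\sigma_1^2\alpha_1^2w_1^2+\sigma_2^2w_2^2),
\]
so $\E h(t)\leq H(r)$ for all $t$, by \eqref{gamma}.

Let $\tau_m=\inf\{t\in[0,\tau):\|y(t)\|\geq m\}$, with $\inf\emptyset=\infty$. The process $e^{\delta rs}V(y(s))$ has drift at most $e^{\delta rs}h(s)$, and its diffusion coefficients are bounded for $s<t\wedge\tau_m$. The stopped stochastic integrals therefore have mean zero. Since $h\geq0$,
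\[
\E\big[e^{\delta r(t\wedge\tau_m)}V(y(t\wedge\tau_m))\big]\leq\E V(y(0))+\frac{H(r)}{\delta r}e^{\delta rt}.
\]
On $\{\tau\leq t\}$ the quantity in brackets is at least $\lambda_1m^2$. On $\{\tau>t\}$ it equals $e^{\delta rt}V(y(t))$ for all large $m$. As $m\to\infty$, Fatou's lemma gives both $P\{\tau\leq t\}=0$ and \eqref{key}. Since $t$ is arbitrary, $\tau=\infty$ almost surely. \hfill$\square$

\begin{center}
APPENDIX B: Proof of Theorem \ref{T1}
\end{center}

\emph{Proof of (i) and (ii).} Existence and uniqueness are part of Lemma \ref{L}. For $r\geq1$ and $t\geq T$, \eqref{rho} and \eqref{key} give
\begin{equation}\label{ms}
\lambda_1\E|y_1(t)|^2\leq e^{-\delta rT}\E\rho+\frac{H(r)}{\delta r}.
\end{equation}
If $r\in R_0$, then $H(r)\leq\Gamma_0+q(1)$, and so $\E|y_1(t)|^2\leq\Gamma/r$. Part (i) follows from \eqref{gamma} and
\[
|x_1-v|^2=|y_1+\sigma_1w_1|^2\leq(1+\tfrac1\mu)y_1^2+(1+\mu)\sigma_1^2w_1^2.
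\]
Letting $r\to\infty$ and then $\mu\to0$ gives (ii).

\emph{Proof of (iii).} Now $\sigma_1=0$, so $y_1=x_1-v$ and $H(r)=O(1/r)$. By \eqref{ms}, there is a constant $C$ with $\E|y_1(t)|^2\leq C/r^2$ for all $r\geq1$ and $t\geq T$. Chebyshev's inequality, summed over the integers $r>m$, gives \eqref{tail}.

To prove \eqref{path}, fix $\omega$ and $S$, and let $\nu=\max_{[0,S]}|N|$. For $r\geq1$ put $z=y-r^{1-n}N\ee_n$. By \eqref{err} and $n\geq2$, on $[0,S]\cap[0,\tau)$ we have
\[
\dot z=rF(y)-\dot v\,\ee_1,\quad\|y-z\|\leq\frac\nu r,\quad z_1=x_1-v,
\]
and $V(z(0))\leq\rho$. Let $G$ bound $\|\nabla V\|$ on the compact set $K=\{V\leq\rho+1\}$. Let $L$ be a Lipschitz constant of $F$ on the closed $\nu$-neighborhood of $K$. Then $D=G(L\nu+M)$ does not depend on $r$. As long as $z$ stays in $K$, \eqref{decay} gives
\begin{align*}
\frac{d}{dt}V(z)&\leq r\nabla V(z)\cdot F(z)+G\big(r\|F(y)-F(z)\|+M\big)\\
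&\leq-\kappa rV(z)+D,
\end{align*}
and hence
\begin{equation}\label{ode}
V(z(t))\leq\rho e^{-\kappa rt}+\frac{D}{\kappa r}.
\end{equation}
For $r>D/\kappa$ the right side is less than $\rho+1$, so there is no first time in $[0,S]\cap[0,\tau)$ at which $V(z)=\rho+1$. Thus $z$ stays in $K$ and $y$ is bounded on that interval. Consequently $\tau>S$, and \eqref{ode} holds on $[0,S]$. It follows that
\[
\lambda_1\max_{T\leq t\leq S}|x_1(t)-v(t)|^2\leq\rho e^{-\kappa rT}+\frac{D}{\kappa r},
\]
which tends to zero as $r\to\infty$. \hfill$\square$

\begin{center}
APPENDIX C: Proof of Theorem \ref{T2}
\end{center}

Extend $v$ to a function satisfying (A2), so that Theorem \ref{T1} applies. Choose $T\in(0,a)$ such that $\varphi$ vanishes on $(0,T]$. Since $x_i=x_1^{(i-1)}$, integration by parts and the Cauchy--Schwarz inequality give
\begin{align*}
|x_i(\varphi)-v^{(i-1)}(\varphi)|^2&=\Big|\int_T^a(x_1-v)\varphi^{(i-1)}dt\Big|^2\\
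&\leq a\sup|\varphi^{(i-1)}|^2\int_T^a|x_1-v|^2dt.
\end{align*}
The first claim follows by taking expectations and using Theorem \ref{T1}(ii). The second follows from \eqref{path} with $S=a$. \hfill$\square$

\end{document}
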